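\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\fb}{\textsf{fb}}
\newcommand{\nofb}{\textsf{wo-fb}}
\newcommand{\dms}{\textsf{dms}}
\newcommand{\pvt}{\textsf{pvt}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\eE}{\mathbb E}

\title{A Universal Noise Threshold for Passive Feedback on Discrete Broadcast Channels with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On certain Gaussian broadcast channels, passive feedback is known to become
useless once its noise passes a threshold. We show that this effect needs
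neither Gaussian noise nor a degraded channel. Consider a two-receiver discrete
memoryless broadcast channel and a memoryless feedback link whose largest
likelihood ratio is $\Lambda$. Assume either that the receivers have independent
noises and separate links, or that $\Lambda\le2$. With degraded message sets, of
private rate $R_1$ and common rate $R_2$, feedback does not increase the maximum
of $R_1+\lambda R_2$ for any $\lambda\ge\Lambda$. No smaller constant works for
all channels. For almost every channel, the entire capacity region is unchanged
when $\Lambda$ is close enough to~$1$. With two private messages, the last
statement holds for almost every more capable channel, and we give an explicit
threshold for channels that are less noisy by a constant factor.
\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless point-to-point channel
unchanged~\cite{Shannon56}, and El~Gamal~\cite{Gamal78} extended this fact to
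physically degraded broadcast channels (BCs). Outside that class, feedback often
helps. Early examples are due to Dueck~\cite{Dueck80} and to Ozarow and
Leung~\cite{Ozarow84}, and general schemes that tolerate noise in the feedback
were developed in~\cite{Shayevitz13,Pradhan13}. Wu and Wigger~\cite{Wu16} showed
that, for a large class of channels, any positive feedback rate gives a gain if
the receivers may code their feedback. As Shayevitz and
Wigger~\cite{Shayevitz13} point out, it appears hard even to decide which
discrete BCs benefit from feedback.

Passive feedback, where the outputs return uncoded over a noisy link, behaves
differently. Pillai and Prabhakaran~\cite{Pillai15} discovered Gaussian BCs that
are not physically degraded, but on which such feedback is useless above a finite
noise level. Ravi, Pillai, Prabhakaran and Wigger~\cite{Ravi21} then found the
exact condition for independent noises. With forward noise variances
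$\sigma_1^2\le\sigma_2^2$ and feedback noise variances
$\sigma_{\fb1}^2,\sigma_{\fb2}^2$, the capacity region is unchanged if and only if
\begin{equation}\label{eq:gauss}
\Big(1+\frac{\sigma_1^2}{\sigma_{\fb1}^2}\Big)
\Big(1+\frac{\sigma_2^2}{\sigma_{\fb2}^2}\Big)\le\frac{\sigma_2^2}{\sigma_1^2}.
\end{equation}
Both converses split Gaussian noises into independent parts and use the
stochastic degradedness of the channel. For discrete channels, the negative
results known to us need a physical degradation, whether of the channel
itself~\cite{Gamal78}, of its parallel components~\cite{Rama17}, or of an
equivalent channel~\cite[Theorem~4]{Ravi21}, or else a deterministic output
together with message side information~\cite{Bracher15}. This leaves open whether
the threshold of~\cite{Pillai15} is a special property of degraded channels or a
general feature of broadcasting.

We show that it is a general feature. We work with degraded message sets, where
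receiver~2 wants a common message of rate $R_2$, and receiver~1 wants this
message and a private one of rate $R_1$. In this setting K\"orner and
Marton~\cite{KM77} found the no-feedback capacity region of every discrete
memoryless BC, so the question can be asked without any ordering of the
receivers. We measure the feedback link by its largest likelihood ratio
$\Lambda\ge1$. Suppose that the receivers have independent noises and separate
links, or else that $\Lambda\le2$. Our results are the following.
\begin{itemize}
\item For every channel and every $\lambda\ge\Lambda$, feedback does not increase
the maximum of $R_1+\lambda R_2$ (Theorem~\ref{thm:main}). This threshold does
not depend on the channel or its alphabets, and it is the best such threshold
(Theorem~\ref{thm:sharp}).
\item For almost every channel, the entire capacity region is unchanged once
$\Lambda$ is close enough to $1$ (Theorem~\ref{thm:whole}).
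\item With two private messages, the preceding statement holds for almost every
more capable channel. For less noisy channels there is an explicit sufficient
condition of the same form as~\eqref{eq:gauss} (Corollary~\ref{cor:ln}).
\end{itemize}
The proofs rest on a single-letter outer bound that holds for every link. We show
that this bound gives the exact weighted sum capacity, in the limit, when an
arbitrary BC is used in parallel with a suitable erasure channel of large
alphabet (Theorem~\ref{thm:exact}). All alphabets in this paper are finite, so
our results complement the Gaussian ones and do not contain them.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:thresh} proves the
universal threshold, and Section~\ref{sec:whole} treats the entire region.
Section~\ref{sec:erasure} contains the two coding theorems, and
Section~\ref{sec:conc} lists what remains open.

\section{System Model}\label{sec:model}

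The forward channel is $W(y_1,y_2|x)$, with marginals $W_1$ and $W_2$. After each
use, the sender observes a symbol $S$ drawn from a memoryless link $L(s|y)$,
where $y=(y_1,y_2)$. The receivers do not observe $S$. The messages $M_1,M_2$ are
independent and uniform, with rates $R_1,R_2$, and the input at time $i$ is
\[
X_i=g_i(M_1,M_2,S^{i-1}).
\]
With \emph{private messages} (\pvt), receiver $k$ decodes $M_k$. With
\emph{degraded message sets} (\dms), receiver~1 must decode $M_2$ as well.
Logarithms are natural.

\begin{defn}
The regions $\cC^{\fb}_{\pvt}$ and $\cC^{\fb}_{\dms}$ are the closures of the
sets of rate pairs attainable with vanishing average error probability. The
superscript \nofb\ denotes the same regions without feedback. For each region
$\cC$, we write $C(\lambda)=\max_{\cC}(R_1+\lambda R_2)$, with the same subscript
and superscript.
\end{defn}

\begin{defn}
The \emph{ratio} of the link is the least $\Lambda$ such that
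$L(s|y)\le\Lambda L(s|y')$ for all $s,y,y'$.
\end{defn}

The number $\log\Lambda$ is the parameter of local differential
privacy~\cite{Duchi13}. An absent link has ratio $1$, and a binary symmetric link
with crossover probability $\delta\le\frac12$ has ratio $(1-\delta)/\delta$. We
discard letters $s$ that never occur, so a link of finite ratio has positive
entries. The threshold results assume one of two conditions.
\begin{itemize}
\item[(A)] \emph{Independent noises and separate links.} Here
$W(y_1,y_2|x)=W_1(y_1|x)W_2(y_2|x)$, $S=(S^{(1)},S^{(2)})$, and
$L(s|y)=L_1(s_1|y_1)L_2(s_2|y_2)$, where $L_k$ has any finite ratio $\Lambda_k$.
Then $\Lambda=\Lambda_1\Lambda_2$.
\item[(B)] \emph{Arbitrary correlation.} The laws $W$ and $L$ are arbitrary, and
$\Lambda\le2$.
\end{itemize}

For an input law $p$, let $I_k(p)=I(X;Y_k)$, and let $C_1=\max_pI_1(p)$. Let
$\cK(p)$ be the set of nonnegative pairs with
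\[
R_1\le I(X;Y_1|U),\qquad R_2\le I(U;Y_2)
\]
for some Markov chain $U-X-(Y_1,Y_2)$ with $X\sim p$. By the support lemma and
time sharing, $\cK(p)$ is compact and convex. It is therefore the set of
nonnegative pairs with $R_1+\mu R_2\le\varphi(p,\mu)$ for all $\mu\ge0$, where
\[
\varphi(p,\mu)=\max_U\,\big[I(X;Y_1|U)+\mu I(U;Y_2)\big]\ \ge\ I_1(p).
\]
The theorem of K\"orner and Marton~\cite{KM77},
\cite[Theorem~8.1]{GamalKim11} states that
\begin{equation}\label{eq:km}
\cC^{\nofb}_{\dms}=\bigcup_p\cR(p),\qquad
\cR(p)=\cK(p)\cap\{R_1+R_2\le I_1(p)\}.
\end{equation}

\section{Feedback Noise Thresholds}\label{sec:thresh}

Our main result compares the ratio of the link with the ratio of the weights
given to the two messages.

\begin{theorem}\label{thm:main}
Assume (A) or (B). For every $\lambda\ge\Lambda$,
\[
C^{\fb}_{\dms}(\lambda)=C^{\nofb}_{\dms}(\lambda).
\]
Moreover, for every $(R_1,R_2)\in\cC^{\fb}_{\pvt}$ there is an input law $p$ such that
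\begin{equation}\label{eq:main}
R_1+\mu R_2\le\varphi(p,\mu)\quad\text{for all }\mu\ge\Lambda.
\end{equation}
\end{theorem}

Without feedback, \eqref{eq:main} is part of the K\"orner--Marton outer
bound~\cite{Marton79}. Thus feedback is also useless for private messages at any
weight $\lambda\ge\Lambda$ where $\max_p\varphi(p,\lambda)$ is achievable without
it. This is the case, for instance, when $Y_1$ is a function of
$X$~\cite[Chapter~8]{GamalKim11}.

For less noisy channels we obtain the whole region. Let $\kappa(p)\in[0,\infty]$
be the least constant such that $I(U;Y_2)\le\kappa(p)I(U;Y_1)$ for all
$U-X-(Y_1,Y_2)$ with $X\sim p$, and let $\bar\kappa=\sup_p\kappa(p)$. Receiver~1
is less noisy~\cite{KM77b} exactly when $\bar\kappa\le1$.

\begin{corollary}\label{cor:ln}
Assume (A) or (B). If $\bar\kappa\Lambda\le1$, then
$\cC^{\fb}_{\pvt}=\cC^{\nofb}_{\pvt}=\cC^{\fb}_{\dms}=\cC^{\nofb}_{\dms}$.
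\end{corollary}

Indeed, here $\varphi(p,\Lambda)=I_1(p)$. Hence \eqref{eq:main} gives
$R_1+\mu R_2\le I_1(p)\le\varphi(p,\mu)$ for all $\mu\le\Lambda$ as well, and
$(R_1,R_2)\in\cR(p)$. So the largest of the four regions lies in the smallest.

Under (A) the condition reads $\Lambda_1\Lambda_2\le1/\bar\kappa$, in close
analogy with~\eqref{eq:gauss}. For example, take independent binary symmetric
channels with crossover probabilities $\epsilon_1<\epsilon_2<\frac12$, and binary
symmetric links with crossover probabilities $\delta_1,\delta_2\le\frac12$. A
binary symmetric channel with crossover probability $\epsilon$ contracts mutual
information by the factor $(1-2\epsilon)^2$~\cite{AG76}. Therefore feedback is
useless whenever
\begin{equation}\label{eq:bsc}
\frac{1-\delta_1}{\delta_1}\cdot\frac{1-\delta_2}{\delta_2}
\le\Big(\frac{1-2\epsilon_1}{1-2\epsilon_2}\Big)^2.
\end{equation}
Even this special case cannot be explained by an equivalent physically degraded
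channel. Let $\epsilon_1=\frac14$, $\epsilon_2=\frac38$, $\delta_1=\frac15$, with
no link from receiver~2, so that \eqref{eq:bsc} holds. Suppose a physically
degraded channel had the same laws of $(Y_1,S)$ and of $(Y_2,S)$ given $X$. Its
degrading channel would have to be binary symmetric with crossover probability
$\frac14$. This gives the contradiction
\[
\tfrac{37}{80}=\Pr(S\ne Y_2)\le\Pr(S\ne Y_1)+\Pr(Y_1\ne Y_2)=\tfrac{36}{80}.
\]

The proof of Theorem~\ref{thm:main} has two steps. We first collect the whole
effect of feedback in one single-letter term. We then show that an extra layer of
superposition coding, which needs no feedback, is worth at least as much as this
term.

\subsection{An outer bound for every link}

Call a pair $(U,V)$ of finite random variables \emph{admissible for $p$} if the
joint law has the form
\[
p(x)\,p(u|x)\,W(y_1,y_2|x)\,L(s|y_1,y_2)\,p(v|u,x,s).
\]
For such a pair, define
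\begin{align}
\Delta&=I(V;X|U,Y_1)-I(V;X,S|U,Y_2)\label{eq:d1}\\
&=I(V;Y_2|U)-I(V;Y_1|U)-I(V;S|U,X,Y_1).\label{eq:d2}
\end{align}
The two forms agree by the chain rule, since $I(V;X,S,Y_k|U)=I(V;X,S|U)$ for
$k=1,2$.

\begin{lemma}\label{lem:outer}
Let $W$ and $L$ be arbitrary, and let $(R_1,R_2)\in\cC^{\fb}_{\pvt}$. There are an
input law $p$ and a pair admissible for $p$ such that
\begin{equation}\label{eq:outer}
R_1\le I(X;Y_1|U)+\Delta,\qquad R_2\le I(U;Y_2).
\end{equation}
A second pair, admissible for the same $p$, satisfies \eqref{eq:outer} with the
indices $1$ and $2$ exchanged throughout. If $(R_1,R_2)\in\cC^{\fb}_{\dms}$, we
can also require $R_1+R_2\le I_1(p)$.
\end{lemma}

\begin{IEEEproof}
Take codes whose rates tend to $(R_1,R_2)$ and whose error probabilities vanish.
As in~\cite{CK78}, we use the past of one output and the future of the other. Put
\[
T_i=(M_1,M_2,S^{i-1}),\qquad U_i=(M_2,Y_2^{i-1}),\qquad
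V_i=(Y_{1,i+1},\dots,Y_{1n}),
\]
and $A_i=I(T_i;Y_{1i},V_i|U_i)$, with $A_{n+1}=0$. Then $A_1=I(M_1;Y_1^n|M_2)$.

Fix $i$ and drop it from the notation. The input $X$ is a function of $T$, and
later outputs depend on the past only through $(T,S)$. The joint law is therefore
\[
p(u,t,x)\,W(y_1,y_2|x)\,L(s|y_1,y_2)\,p(v|t,s).
\]
It gives the Markov chains $(U,T)-X-(Y_1,Y_2,S)$ and $(U,T,V)-(X,S)-(Y_1,Y_2)$.
In particular, $(U,V)$ is admissible. Also $A_{i+1}=I(T,S;V|U,Y_2)$. Thus
\begin{align*}
A_i-I(X;Y_1,V|U)&=I(T;Y_1,V|U,X)\\
&\le I(T;Y_1,Y_2,S,V|U,X)\\
&\stackrel{\text{(a)}}{=}I(T;V|U,X,S,Y_1,Y_2)\\
&\stackrel{\text{(b)}}{=}I(T;V|U,X,S,Y_2)\\
&=A_{i+1}-I(V;X,S|U,Y_2),
\end{align*}
where (a) and (b) use the first and second Markov chains. So $A_i-A_{i+1}$ is at
most the value of $I(X;Y_1|U)+\Delta$ at time $i$.

By Fano's inequality, up to terms $o(n)$, we have $nR_1\le A_1$ and
$nR_2\le I(M_2;Y_2^n)\le\sum_iI(U_i;Y_{2i})$. Sum over $i$ and include a uniform
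time index in $U$. This gives \eqref{eq:outer} up to $o(1)$, with $p$ the time
average of the input laws. Exchanging the receivers gives the second pair for the
same $p$. With degraded message sets, we also have
\[
n(R_1+R_2)-o(n)\le I(M_1,M_2;Y_1^n)\le\sum_i\big[H(Y_{1i})-H(Y_{1i}|X_i)\big]\le nI_1(p).
\]

It remains to let $n\to\infty$. Given $U=u$, the quantity $\Delta$ is a constant
plus the average over $v$ of a function of $p(x,s|u,v)$. By Carath\'eodory's
theorem, $|\cX||\mathcal S|+1$ values of $V$ suffice to preserve it together with
$p(x,s|u)$. Likewise, $|\cX|+2$ values of $U$ preserve $p$ and both right sides
of~\eqref{eq:outer}. The lemma follows by taking a convergent subsequence.
\end{IEEEproof}

The lemma joins two classical converses. If $S$ is constant, the condition that
$\Delta\le0$ for all admissible pairs says that receiver~1 is less noisy. For any
link,
\[
I(V;X|U,Y_1)\le I(X;Y_2|U,Y_1)+I(V;X|U,Y_1,Y_2)\le I(X;Y_2|U,Y_1)+I(V;X,S|U,Y_2).
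\]
So $\Delta\le I(X;Y_2|U,Y_1)$, and for perfect feedback $V=Y_2$ gives equality.
In that case the same condition says that the channel is physically degraded, and
\eqref{eq:outer} is the outer bound of~\cite{Ozarow84}.

\subsection{Removing the feedback}

The next lemma replaces a variable $V$ that depends on $(X,S)$ by one that
depends on $X$ alone. The last term of \eqref{eq:d2} pays for the replacement.
Primes denote quantities computed under the law $P'$.

\begin{lemma}\label{lem:compare}
Assume (A) or (B). There is an $\alpha\in(0,1]$, depending only on the link, with
the following property. For every law
$P=p(x)W(y|x)L(s|y)p(v|x,s)$, there is a law $P'$ with the same marginal on
$(X,Y_1,Y_2)$, under which $V-X-(Y_1,Y_2)$, such that
\begin{equation}\label{eq:compare}
F_2-F_1-I(V;S|X,Y_1)\le\alpha\,(\Lambda F_2'-F_1').
\end{equation}
This holds both for $F_k=I(V;Y_k)$ and for $F_k=I(X;Y_k|V)$.
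\end{lemma}

\begin{IEEEproof}
We pass between $P$ and $P'$ by rejection sampling. Revealing the acceptance bit
plays the role that revealing the feedback noise plays in~\cite{Pillai15}.

Let $J$ be a binary variable independent of $(X,Y_k)$. Adding $J$ to the
conditioning increases $I(V;Y_k)$ by at most $I(J;Y_k|V)$, and it increases
$I(X;Y_k|V)$ by at most $I(J;Y_k|X,V)$. Both amounts are at most
$I(J;X,Y_k,V)=I(V;J|X,Y_k)$. Dropping the nonnegative contribution of $J=0$, we
obtain, under any joint law,
\begin{equation}\label{eq:thin}
F_k\ge\Pr(J=1)\,F_k|_{J=1}-I(V;J|X,Y_k).
\end{equation}

\emph{Condition (A).} Let $\nu_k(s_k|x)=\sum_{y_k}W_k(y_k|x)L_k(s_k|y_k)$, and put
\[
\alpha=1/\Lambda_1,\qquad P'=p(x)W(y|x)\nu_1(s_1|x)\nu_2(s_2|x)p(v|x,s).
\]
Under $P$, given all other variables, set $J=1$ with probability
$\nu_1(s_1|x)/(\Lambda_1L_1(s_1|y_1))\le1$. Then $P(J=1|x,y_1)=1/\Lambda_1$.
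Given $J=1$, the tuple $(X,Y_1,V)$ has its $P'$-law. By \eqref{eq:thin} and data
processing,
\begin{equation}\label{eq:a1}
F_1\ge F_1'/\Lambda_1-I(V;S^{(1)}|X,Y_1).
\end{equation}
Under $P'$, set $J'=1$ with probability
$L_2(s_2|y_2)/(\Lambda_2\nu_2(s_2|x))\le1$. Then $P'(J'=1|x,y_2)=1/\Lambda_2$.
Given $J'=1$, the tuple $(X,Y_2,V)$ has its $P$-law. So \eqref{eq:thin} gives
\begin{equation}\label{eq:a2}
F_2\le\Lambda_2F_2'+\Lambda_2I'(V;J'|X,Y_2).
\end{equation}
Data processing alone would lose a factor $\Lambda_2$ in the last term.
Lemma~\ref{lem:sdpi} in the appendix removes this loss. Applied for each $x$, with
$S^{(1)}$ averaged out, it gives the first inequality in
\begin{equation}\label{eq:a3}
\Lambda_2I'(V;J'|X,Y_2)\le I(V;S^{(2)}|X)\le I(V;S^{(2)}|X,Y_1,S^{(1)}).
\end{equation}
Here we used that $(X,S,V)$ has the same law under $P$ and $P'$. The second
inequality holds because, under $P$, $S^{(2)}$ is independent of $(Y_1,S^{(1)})$
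given $X$. Now \eqref{eq:a1}--\eqref{eq:a3} and the chain rule
give~\eqref{eq:compare}.

\emph{Condition (B).} We use Doeblin's decomposition of the link. Let
$\ell(s)=\min_yL(s|y)$, so that $\ell(s)\le L(s|y)\le\Lambda\ell(s)$, and put
\[
\alpha=\sum_s\ell(s),\qquad P'=p(x)W(y|x)\frac{\ell(s)}{\alpha}p(v|x,s),\qquad
\rho=I'(V;S|X).
\]
Note that $\rho=I'(V;S|X,Y_k)$ for $k=1,2$.

Under $P$, set $J=1$ with probability $\ell(s)/L(s|y)$. Then $P(J=1|x,y)=\alpha$,
and conditioning on $J=1$ turns $P$ into $P'$. Since $V-(X,S)-(Y_1,J)$,
\[
I(V;S|X,Y_1)=I(V;J,S|X,Y_1)\ge I(V;J|X,Y_1)+\alpha\rho.
\]
Together with \eqref{eq:thin}, this yields
\begin{equation}\label{eq:b1}
F_1+I(V;S|X,Y_1)\ge\alpha F_1'+\alpha\rho.
\end{equation}
Under $P'$, set $J'=1$ with probability $L(s|y)/(\Lambda\ell(s))\in[1/\Lambda,1]$.
Then $P'(J'=1|x,y)=1/(\alpha\Lambda)$, and conditioning on $J'=1$ turns $P'$ into
$P$. Given $(X,Y_2)$ we have the Markov chain $V-S-J'$. Its second channel can be
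realized by ignoring $S$ and producing $1$ with probability $1/\Lambda$, and using
some other channel otherwise. Hence $I'(V;J'|X,Y_2)\le(1-1/\Lambda)\rho$, and
\eqref{eq:thin} gives
\begin{equation}\label{eq:b2}
F_2\le\alpha\Lambda F_2'+\alpha(\Lambda-1)\rho.
\end{equation}
Subtracting \eqref{eq:b1} from \eqref{eq:b2} and using $\Lambda\le2$
proves~\eqref{eq:compare}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $p$ and $(U,V)$ from Lemma~\ref{lem:outer}. Apply Lemma~\ref{lem:compare},
with $F_k=I(V;Y_k)$, conditionally on each value of $U$. We obtain a law $P'$
with the same marginal on $(U,X,Y_1,Y_2)$, under which $(U,V)-X-(Y_1,Y_2)$. By
\eqref{eq:d2}, for every $\mu\ge\Lambda$,
\begin{align}
R_1+\mu R_2&\le I(X;Y_1|U)+\mu I(U;Y_2)+\Delta\notag\\
&\le I(X;Y_1|U)+\mu I(U;Y_2)+\alpha\big[\mu I'(V;Y_2|U)-I'(V;Y_1|U)\big]\notag\\
&=(1-\alpha)\big[I(X;Y_1|U)+\mu I(U;Y_2)\big]
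+\alpha\big[I'(X;Y_1|U,V)+\mu I'(U,V;Y_2)\big]\notag\\
&\le\varphi(p,\mu).\label{eq:absorb}
\end{align}
This proves \eqref{eq:main}. It also shows that
$\cC^{\fb}_{\dms}\subseteq\bigcup_p\cO_\Lambda(p)$, where $\cO_\Lambda(p)$ is the
set of nonnegative pairs that satisfy \eqref{eq:main} and $R_1+R_2\le I_1(p)$.

Let $r=(r_1,r_2)$ maximize $r_1+\Lambda r_2$ over $\cK(p)$. We claim that
\begin{equation}\label{eq:geom}
(R_1,R_2)\in\cO_\Lambda(p)\setminus\cR(p)\quad\Longrightarrow\quad
R_2<r_2\ \text{ and }\ r\in\cR(p).
\end{equation}
Such a pair lies outside $\cK(p)$, so
$R_1+\mu R_2>\varphi(p,\mu)\ge r_1+\mu r_2$ for some $\mu<\Lambda$. We must have
$\mu>1$, because $\varphi(p,\mu)\ge I_1(p)\ge R_1+R_2$. Comparing with
$R_1+\Lambda R_2\le r_1+\Lambda r_2$ gives $R_2<r_2$. Consequently,
\[
r_1+r_2=r_1+\mu r_2-(\mu-1)r_2<R_1+R_2\le I_1(p),
\]
which proves \eqref{eq:geom}. For such a pair and $\lambda\ge\Lambda$, it follows
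that $R_1+\lambda R_2\le r_1+\lambda r_2$. By \eqref{eq:km}, therefore,
\begin{equation}\label{eq:support}
R_1+\lambda R_2\le C^{\nofb}_{\dms}(\lambda)\quad
\text{for all $p$, all $(R_1,R_2)\in\cO_\Lambda(p)$ and all $\lambda\ge\Lambda$.}
\end{equation}
Since the sender may ignore the feedback, the theorem follows.
\end{IEEEproof}

\section{Thresholds for the Entire Capacity Region}\label{sec:whole}

With degraded message sets and $\lambda\le1$, the weighted sum capacity is $C_1$
with or without feedback. Theorem~\ref{thm:main} thus confines any gain to the
weights $1<\lambda<\Lambda$. We now show that, for almost every channel, no gain
survives when this interval is short enough.

Call $(W_1,W_2)$ \emph{regular} if the following hold.
\begin{itemize}
\item[(i)] All entries of $W_1$ and $W_2$ are positive.
\item[(ii)] The channel $W_1$ has a unique capacity-achieving input $p^*$, and
$D(W_1(\cdot|x)\|p^*W_1)<C_1$ whenever $p^*(x)=0$.
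\item[(iii)] $\kappa(p^*)\ne1$.
\end{itemize}
These conditions impose no ordering on the receivers. Let $\gamma\in[0,\infty]$ be
the least constant with $I_2(p)\le\gamma I_1(p)$ for all $p$. Receiver~1 is more
capable~\cite{KM77b} exactly when $\gamma\le1$.

\begin{theorem}\label{thm:whole}
Let $(W_1,W_2)$ be regular. There is a $\Lambda_0>1$ such that, for every channel
with these marginals and every link with $\Lambda\le\Lambda_0$,
\[
\cC^{\fb}_{\dms}=\cC^{\nofb}_{\dms}.
\]
If also $\gamma<1$, then $\Lambda_0$ can be chosen so that
$\cC^{\fb}_{\pvt}=\cC^{\nofb}_{\pvt}$ as well. For any fixed alphabets with at
least two letters each, Lebesgue-almost every pair $(W_1,W_2)$ is regular and has
$\gamma\ne1$.
\end{theorem}

\begin{IEEEproof}
We take $\Lambda_0\le2$, so that (B) holds. The main step is to show that, for
$\Lambda$ close enough to $1$,
\begin{equation}\label{eq:incl}
\cO_\Lambda(p)\subseteq\cC^{\nofb}_{\dms}\quad\text{for all }p.
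\end{equation}
The region on the right is compact, convex and closed under lowering rates. In
view of \eqref{eq:support}, it suffices to prove
$R_1+\lambda R_2\le C^{\nofb}_{\dms}(\lambda)$ on $\cO_\Lambda(p)$ for
$0\le\lambda\le\Lambda$. Note that $C^{\nofb}_{\dms}(\lambda)\ge C_1$.

\emph{The case $\kappa(p^*)>1$.} Some kernel $p(u|x)$ gives $I(U;Y_2)>I(U;Y_1)$ at
the input $p^*$. By continuity, there are $g>0$ and an open neighborhood $N$ of
$p^*$ on which $\varphi(p,1)\ge I_1(p)+g$. As $p^*$ is the only maximizer of
$I_1$, we may reduce $g$ so that $I_1(p)\le C_1-g$ outside $N$. Suppose
$(\Lambda-1)\log|\cX|<g$.

For $p\in N$, the point $r$ in \eqref{eq:geom} satisfies
\[
r_1+r_2=\varphi(p,\Lambda)-(\Lambda-1)r_2>\varphi(p,1)-g\ge I_1(p).
\]
So $r\notin\cR(p)$, and \eqref{eq:geom} gives $\cO_\Lambda(p)\subseteq\cR(p)$. For
$p\notin N$ and $\lambda\le\Lambda$, every pair in $\cO_\Lambda(p)$ has
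$R_1+\lambda R_2\le I_1(p)+(\Lambda-1)\log|\cX|\le C_1$. This
proves~\eqref{eq:incl}.

\emph{The case $\kappa(p^*)<1$.} Choose $\mu>1$ with $\mu\kappa(p^*)\le1$. For an
input law $\pi$, let $D_k(\pi)=D(\pi W_k\|p^*W_k)$, and let $\omega(\pi)$ be the
mass that $\pi$ puts outside the support of $p^*$.

If $\omega(\pi)=0$, then for small $\epsilon$ there is a binary $U$ with
$\Pr(U=1)=\epsilon$, such that $X\sim p^*$ and $X$ has law $\pi$ given $U=1$. For
this choice, $I(U;Y_k)=\epsilon D_k(\pi)+O(\epsilon^2)$. Hence
$\mu D_2(\pi)\le D_1(\pi)$. By (i), $D_1$ and $D_2$ are Lipschitz on the simplex.
So there is a $c>0$ such that
\[
\mu D_2(\pi)-D_1(\pi)\le c\,\omega(\pi)\quad\text{for every }\pi.
\]
Now let $X\sim p$, and let $\pi_u$ be its law given $U=u$. We have
$I(U;Y_2)\le\eE D_2(\pi_U)$ and
\[
I_1(\pi)=\sum_x\pi(x)D(W_1(\cdot|x)\|p^*W_1)-D_1(\pi)\le C_1-\eta\,\omega(\pi)-D_1(\pi),
\]
where $\eta>0$ exists by (ii) and the optimality conditions for $p^*$. It follows
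that
\[
\varphi(p,\mu)\le C_1+c\,\omega(p),\qquad I_1(p)\le C_1-\eta\,\omega(p).
\]
Combine these bounds with weights $t=\eta/(\eta+c)$ and $1-t$. Every pair in
$\cR(p)$ then satisfies $R_1+\lambda_0R_2\le C_1$, where
$\lambda_0=1+t(\mu-1)>1$. Thus $C^{\nofb}_{\dms}(\lambda_0)=C_1$. If
$\lambda\le\Lambda\le\lambda_0$, then \eqref{eq:support} gives
$R_1+\lambda R_2\le R_1+\lambda_0R_2\le C_1$ on $\cO_\Lambda(p)$. This proves
\eqref{eq:incl}, and with it the first assertion.

\emph{Private messages.} Let $\gamma<1$, and require also $\gamma\Lambda_0\le1$.
For $(R_1,R_2)\in\cC^{\fb}_{\pvt}$, take $p$ and the second pair $(U,V)$ of
Lemma~\ref{lem:outer}. Put $\tilde V=(U,V)$, so that $\tilde V-(X,S)-(Y_1,Y_2)$.
Adding the two exchanged bounds gives
\begin{align*}
R_1+R_2&\le I(\tilde V;Y_1)+I(X;Y_2|U)-I(V;Y_2|U)-I(V;S|U,X,Y_2)\\
&=I(\tilde V;Y_1)+I(X;Y_2|\tilde V)-I(V;Y_2,S|U,X)\\
&\stackrel{\text{(a)}}{=}I(\tilde V;Y_1)+I(X;Y_2|\tilde V)-I(\tilde V;Y_1,S|X)\\
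&=I_1(p)+I(X;Y_2|\tilde V)-I(X;Y_1|\tilde V)-I(\tilde V;S|X,Y_1)\\
&\stackrel{\text{(b)}}{\le}I_1(p)+\alpha\big[\Lambda I'(X;Y_2|\tilde V)-I'(X;Y_1|\tilde V)\big]
\ \le\ I_1(p).
\end{align*}
In (a), both subtracted terms equal $I(\tilde V;S|X)$. Step (b) is
Lemma~\ref{lem:compare}. The last step uses $\gamma\Lambda\le1$ and the chain
$\tilde V-X-(Y_1,Y_2)$ under $P'$. The first pair of Lemma~\ref{lem:outer} gives
\eqref{eq:main} for the same $p$. Hence
$(R_1,R_2)\in\cO_\Lambda(p)\subseteq\cC^{\nofb}_{\dms}\subseteq\cC^{\nofb}_{\pvt}$.

\emph{Almost every channel.} Condition (i) fails only on a null set. For a
nonempty set $B$ of input letters, let $C_B$ and $q_B$ be the capacity and the
optimal output law of $W_1$ restricted to $B$. Fix the rows in $B$ and a letter
$x\notin B$. The equation $D(W_1(\cdot|x)\|q_B)=C_B$ confines row $x$ to a level
set of a strictly convex function, which is null. By Fubini's theorem, almost
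every $W_1$ satisfies none of these finitely many equations.

For such a $W_1$, take an extreme point of the polytope of capacity-achieving
inputs. Its support $B$ indexes linearly independent rows, and $C_B=C_1$. The
optimality conditions are strict outside $B$. So every optimal input is supported
on $B$ and has output law $q_B$, and linear independence makes it unique. This
is~(ii).

Finally, fix $W_1$ and let $W_0$ have uniform rows. Mutual information is convex
in the channel. So replacing $W_2$ by $tW_2+(1-t)W_0$, with $0<t<1$, multiplies
each of $\kappa(p^*)$ and $\gamma$ by at most $t$. Every ray from $W_0$ therefore
contains at most one channel with $\kappa(p^*)=1$, and at most one with
$\gamma=1$. These conditions define Borel sets, which are null by integration in
polar coordinates.
\end{IEEEproof}

\section{Erasure Broadcast Channels with Feedback}\label{sec:erasure}

We now use erasure channels to show that neither the constant in
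Theorem~\ref{thm:main} nor the term $\Delta$ in Lemma~\ref{lem:outer} can be
improved in general. Both schemes send receiver~1 information that receiver~2 has
partly overheard, added to a symbol meant for receiver~2. This idea comes from
coding for erasure BCs~\cite{GT09}; see also~\cite{Wu16}.

We use the following standard reduction. Let $\Theta$ index a finite set of
feedback strategies for $N$ channel uses, with output blocks
$\mathbf Y_1,\mathbf Y_2$. The map $\Theta\to(\mathbf Y_1,\mathbf Y_2)$ is a
memoryless BC without feedback. Let $\mathbf U$ be a function of $\Theta$.
By~\eqref{eq:km},
\begin{equation}\label{eq:block}
N\,C^{\fb}_{\dms}(\lambda)\ge I(\Theta;\mathbf Y_1|\mathbf U)+\lambda I(\mathbf U;\mathbf Y_2)
\qquad\text{if }I(\mathbf U;\mathbf Y_2)\le I(\mathbf U;\mathbf Y_1).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $1<\lambda<\Lambda<\infty$. There are a stochastically degraded BC with
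$\bar\kappa=1/\lambda$ and a link of ratio $\Lambda$ from receiver~1 alone,
satisfying (A), such that $C^{\fb}(\lambda)>C^{\nofb}(\lambda)$ both for degraded
message sets and for private messages.
\end{theorem}

\begin{IEEEproof}
Choose $a\in(0,1)$ so small that $a+(1-a)\Lambda>\lambda$, and let $b=a/\lambda$.
The input lies in $\mathbb Z_q$. Receivers 1 and 2 obtain it, independently, with
probabilities $a$ and $b$, and otherwise see an erasure. Then
$I(U;Y_2)=I(U;Y_1)/\lambda$ for all $U-X-(Y_1,Y_2)$, and
$C^{\nofb}(\lambda)=a\log q$ in both problems. The link sends the indicator of
reception at receiver~1 through a binary symmetric channel with crossover
probability $\delta=1/(1+\Lambda)$. It reports an erasure with probability
$\sigma=\delta\,[a+(1-a)\Lambda]$.

Fix an integer $m$ with $m\lambda\ge m+1$. Let $A,A',B_0,\dots,B_m$ be independent
and uniform on $\mathbb Z_q$. Put $\mathbf U=(B_0,\dots,B_m)$ and
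$\Theta=(\mathbf U,A,A')$. First send $A$. Next send $B_0+A$ if an erasure is
reported, and $B_0+A'$ otherwise. Then send $B_1,\dots,B_m$. The condition in
\eqref{eq:block} holds, since
\[
I(\mathbf U;\mathbf Y_2)\le(m+1)b\log q\le ma\log q\le I(\mathbf U;\mathbf Y_1).
\]

Revealing the first report to a receiver changes its mutual information by at
most $\log2$. Given this report, receiver~2 learns $B_0$ if an erasure was
reported and it obtained the first two inputs. Otherwise it learns nothing about
$B_0$. For receiver~1, given $\mathbf U$, the second input is new unless the first
was received but reported as erased, which has probability $a\delta$. So, as
$q\to\infty$,
\[
I(\mathbf U;\mathbf Y_2)=b(m+b\sigma)\log q+O(1),\qquad
I(\Theta;\mathbf Y_1|\mathbf U)=a(2-a\delta)\log q+O(1).
\]
By \eqref{eq:block},
\[
(m+2)\,C^{\fb}_{\dms}(\lambda)\ge(m+2+b\sigma-a\delta)\,a\log q-O(1).
\]
Since $b\sigma-a\delta=b\delta\,[a+(1-a)\Lambda-\lambda]>0$, we get
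$C^{\fb}_{\pvt}(\lambda)\ge C^{\fb}_{\dms}(\lambda)>a\log q$ for large $q$.
\end{IEEEproof}

Next, let $W$ and $L$ be arbitrary, and fix $\lambda>1$. Define
\[
\Psi(\lambda)=\sup\,\big[I(X;Y_1|U)+\lambda I(U;Y_2)+\Delta\big],
\]
where the supremum is over all input laws and admissible pairs. Use $W$ in
parallel with an independent channel whose input is $X'\in\mathbb Z_q$.
Receiver~1 observes $X'$. Receiver~2 observes $Y'$, which equals $X'$ with
probability $1/\lambda$ and is erased otherwise. The only feedback is still $S$.
Let $C^{\fb}_q(\lambda)$ be the weighted sum capacity of the combined channel.

\begin{theorem}\label{thm:exact}
For every $W$, $L$ and $\lambda>1$, both for degraded message sets and for private
messages,
\[
\lim_{q\to\infty}\big[C^{\fb}_q(\lambda)-\log q\big]=\Psi(\lambda).
\]
\end{theorem}

When $S$ is constant, \eqref{eq:absorb} shows that
$\Psi(\lambda)=\max_p\varphi(p,\lambda)$. So the gain from any link on the
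combined channel tends exactly to $\Psi(\lambda)-\max_p\varphi(p,\lambda)$. In the
scheme below, $V$ serves as update information, as in~\cite{Shayevitz13}.

\begin{IEEEproof}
For the converse, apply Lemma~\ref{lem:outer} to the combined channel.
Using~\eqref{eq:d1},
\[
R_1+\lambda R_2\le\lambda I(U;Y_2,Y')+I(X,X';Y_1,X',V|U)-I(V;X,X',S|U,Y_2,Y').
\]
With $\tilde U=(U,X')$, the three terms satisfy
\begin{align*}
\lambda I(U;Y_2,Y')&=(\lambda-1)I(U;Y_2)+I(U;Y_2,X')\le\lambda I(\tilde U;Y_2)+I(U;X'),\\
I(X,X';Y_1,X',V|U)&=H(X'|U)+I(X;Y_1,V|\tilde U),\\
I(V;X,X',S|U,Y_2,Y')&\ge I(V;X,S|\tilde U,Y_2).
\end{align*}
The pair $(\tilde U,V)$ is admissible for $W$ and $L$. Hence
$R_1+\lambda R_2\le H(X')+\Psi(\lambda)\le\log q+\Psi(\lambda)$.

For achievability, fix an admissible pair and take $m$ independent copies of all
variables. We use the conditional strong functional representation lemma of Li
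and El~Gamal~\cite[Theorem~1 and (2)]{Li18}. It provides a variable $Z$,
independent of $(U^m,X^m,S^m)$, and a representation $V^m=f(U^m,X^m,S^m,Z)$ with
$H(V^m|U^m,Z)\le I+\log_2(I+1)+4$ in bits, where $I=I(V^m;X^m,S^m|U^m)$. We draw
$Z$ independently of the channel outputs as well. Then
\begin{align}
I(X^m;Y_1^m,V^m|U^m,Z)&\ge m\,I(X;Y_1,V|U),\label{eq:z1}\\
H(V^m|U^m,Y_2^m,Z)&=H(V^m|U^m,Z)-I(V^m,Z;Y_2^m|U^m)\notag\\
&\le m\,I(V;X,S|U,Y_2)+O(\log m).\label{eq:z2}
\end{align}

Fix a value $z$ of $Z$. Take $q$ large enough to regard $V^m$ as an element of
$\mathbb Z_q$. Let $B_0,\dots,B_m$ be independent and uniform on $\mathbb Z_q$,
and put $\mathbf U=(U^m,B_0,\dots,B_m)$ and $\Theta=(\mathbf U,X^m)$. In use
$j\le m$, send $(X_j,B_j)$. In use $m+1$, send a fixed letter over $W$ and
$B_0+V^m$ over the erasure channel. For this value of $z$,
\begin{align*}
I(\Theta;\mathbf Y_1|\mathbf U)&=I(X^m;Y_1^m,V^m|U^m,Z=z),\\
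\lambda I(\mathbf U;\mathbf Y_2)&\ge\lambda m\,I(U;Y_2)+(m+1)\log q-H(V^m|U^m,Y_2^m,Z=z).
\end{align*}
Also $I(\mathbf U;\mathbf Y_1)\ge m\log q$ and
$I(\mathbf U;\mathbf Y_2)\le(m+1)(\log|\cX|+\lambda^{-1}\log q)$. So
\eqref{eq:block} applies for every $z$ when $m\lambda>m+1$ and $q$ is large.
Averaging over $z$ and using \eqref{eq:z1} and \eqref{eq:z2}, we obtain
\[
(m+1)\big[C^{\fb}_q(\lambda)-\log q\big]\ge
m\big[I(X;Y_1|U)+\lambda I(U;Y_2)+\Delta\big]-O(\log m),
\]
where the last term does not depend on $q$. Let $q\to\infty$ and then
$m\to\infty$, and take the supremum over input laws and admissible pairs.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For two receivers with degraded message sets, a noise threshold of the kind found
in~\cite{Pillai15} exists for almost every discrete memoryless channel. Under (A)
or (B), a link of ratio $\Lambda$ can help only at weights strictly between $1$
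and $\Lambda$, and at each such weight it does help on some channel.

Several questions remain. Our constant is optimal over the class of all channels,
but the exact threshold of a given channel, even a binary symmetric one, is not
determined here. With private messages and general unordered receivers, we prove
only the bound~\eqref{eq:main} and its mirror image, which need not be tight. We
also do not know how far the limit $\Lambda\le2$ in (B) can be raised, or which
channels in the exceptional null set of Theorem~\ref{thm:whole} have a threshold.

\appendix

The following contraction inequality was used in~\eqref{eq:a3}.

\begin{lemma}\label{lem:sdpi}
Let $L(s|y)$ have finite ratio $\Lambda$, let $w$ be a law on $y$, and let
$\nu(s)=\sum_yw(y)L(s|y)$. Let $Y\sim w$ be independent of $(S,V)$, where
$S\sim\nu$. Given $(Y,S,V)=(y,s,v)$, let $J=1$ with probability
$L(s|y)/(\Lambda\nu(s))$, and $J=0$ otherwise. Then
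\[
\Lambda\,I(V;J|Y)\le I(V;S).
\]
\end{lemma}

\begin{IEEEproof}
If $\Lambda=1$, then $J$ is constant. So let $\Lambda>1$, and restrict $y$ to the
support of $w$. Fix $v$, and put
\[
f(s)=\frac{\Pr(S=s|V=v)}{\nu(s)},\qquad g(y)=\sum_sL(s|y)f(s).
\]
Write $\eE$ for the average over $Y\sim w$, and $d(\cdot\|\cdot)$ for binary
relative entropy. We have $\eE g=1$, $\Pr(J=1|y,v)=g(y)/\Lambda$ and
$\Pr(J=1|y)=1/\Lambda$. The lemma follows by averaging over $v$ once we show that
\begin{equation}\label{eq:goal}
\Lambda\,\eE\,d\Big(\frac g\Lambda\Big\|\frac1\Lambda\Big)\le\sum_s\nu(s)f(s)\log f(s).
\end{equation}

Let $G=g(y^*)$ be the maximum of $g$. The ratio condition gives
$G/\Lambda\le g\le G$. If $G=1$, then $g\equiv1$ and \eqref{eq:goal} is clear.
Otherwise $\min g<1$, so $1<G<\Lambda$. Define
\[
e(t)=(\Lambda-t)\log\frac{\Lambda-t}{\Lambda-1}+t-1.
\]
The left side of \eqref{eq:goal} equals $\eE[g\log g+e(g)]$. With
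$L_y=L(\cdot|y)$ and $Q_y(s)=L(s|y)f(s)/g(y)$, the right side equals
$\eE[g\log g+g\,D(Q_Y\|L_Y)]$.

For each $y$, consider the test that accepts $s$ with probability
$L(s|y^*)/(\Lambda L(s|y))\le1$. It accepts with probability $1/\Lambda$ under
$L_y$, and with probability $G/(\Lambda g(y))$ under $Q_y$. By data processing,
\[
g(y)\,D(Q_y\|L_y)\ge k(g(y)),\qquad\text{where }\ 
k(t)=t\,d\Big(\frac{G}{\Lambda t}\Big\|\frac1\Lambda\Big).
\]
It remains to prove $\eE\,k(g)\ge\eE\,e(g)$. On $(G/\Lambda,G]$,
\[
k'(t)=\log\frac{\Lambda t-G}{(\Lambda-1)t},\quad
k''(t)=\frac{G}{t(\Lambda t-G)},\quad
e'(t)=-\log\frac{\Lambda-t}{\Lambda-1},\quad
e''(t)=\frac1{\Lambda-t}.
\]
In particular, $k'(1)=-e'(G)$. Let
\[
h(t)=k(t)-e(t)+e'(G)(t-1).
\]
The sign of $h''(t)$ is that of $G-t^2$. So $h$ is convex on $[G/\Lambda,\sqrt G]$
and concave on $[\sqrt G,G]$. The first interval contains $1$, where
$h(1)=k(1)\ge0$ and $h'(1)=0$. Hence $h\ge0$ on that interval. Moreover,
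$h(G)=e'(G)(G-1)-e(G)\ge0$, because $e$ is convex and $e(1)=0$. By concavity,
$h\ge0$ on the second interval too. Since $\eE g=1$, we conclude that
$\eE\,k(g)-\eE\,e(g)=\eE\,h(g)\ge0$.
\end{IEEEproof}

\end{document}
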